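\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hF}{\hat{F}}

\begin{document}

\title{Hardness of Discovering Reliable Dependencies: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reliable fraction of information measures how strongly a target depends on a set of variables, after a correction for chance. Mandros, Boley, and Vreeken proved that maximizing it is NP-hard. In this paper, we give a short and elementary proof of their theorem. We observe that if the target marks a single sample point, the score has a closed form in the value counts. Hardness then follows by appending one row of zeros to the incidence matrix of an exact cover instance, and hence holds even for binary data. With six more rows, the same formula shows that no polynomial-time algorithm achieves any positive approximation ratio, unless P${}={}$NP.
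\end{abstract}

\section{Introduction}

Given $n$ joint observations of categorical input variables $\cI$ and a target $Y$, \textbf{functional dependency discovery} asks for the subset $\cX \subseteq \cI$ that best determines $Y$. A natural score is the empirical \textbf{fraction of information}
\[
\hF(\cX;Y)=1-\hH(Y \mid \cX)/\hH(Y) \enspace,
\]
where $\hH$ is the empirical Shannon entropy. This score, however, rewards variable sets merely for having many distinct values. The \textbf{reliable fraction of information}~\cite{mbv17,vinh} compensates by subtracting the average score of a shuffled target, i.e.,
\begin{equation}\label{eq:def}
\hF_0(\cX;Y)=\hF(\cX;Y)-\frac{1}{n!}\sum_{\sigma \in S_n}\hF(\cX;Y_\sigma) \enspace,
\end{equation}
where $S_n$ is the set of permutations of the sample points and $Y_\sigma(i)=Y(\sigma(i))$.

Mandros, Boley, and Vreeken~\cite[Thm.~5]{mbv18} showed that maximizing $\hF_0$ is NP-hard (see also~\cite{mbv20}). Their reduction from minimum set cover, the only earlier argument we are aware of, handles the two terms of Eq.~\eqref{eq:def} separately. It builds a dataset with three regions and establishes an entropy gap between covers and non-covers. It then compares the correction terms of different covers through a homomorphism relation on labelings. Last, it replicates the dataset until an upper bound of Vinh et al.~\cite[Thm.~7]{vinh} places the correction below the gap.

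All of these steps can be avoided by choosing a target for which the correction is known exactly. This leads to two contributions:
\begin{enumerate}
\item We prove the NP-hardness theorem directly from the definition of $\hF_0$, and in the stronger form where all variables are binary. The only external fact used is the NP-completeness of exact cover by 3-sets (Sec.~\ref{sec:hard}).
\item As a by-product, we rule out every multiplicative approximation guarantee, a possibility that was left open in~\cite[Sec.~VI]{mbv18} (Sec.~\ref{sec:approx}).
\end{enumerate}
The encoding we use is classical. An incidence matrix with an oppositely labeled zero row is a standard way to reduce covering problems to feature selection (see, e.g.,~\cite{davies}), and Hyafil and Rivest~\cite{hyafil} used the triples of an exact cover instance as binary tests for decision trees. What we add is the observation that, on such data, the correction for chance by itself favors disjoint triples.

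We begin with the closed form of the score (Sec.~\ref{sec:prelim}) and end with a brief discussion (Sec.~\ref{sec:conc}).

\section{Reliable Dependency Discovery}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, take logarithms to base $2$, and set $0\log 0=0$. A variable is viewed as a map on the rows $[n]$ of the dataset. A set $\cX \subseteq \cI$ partitions the rows into \textbf{blocks}, where two rows share a block if and only if they agree on all variables in $\cX$. For $\cX=\emptyset$ there is a single block. The empirical conditional entropy is
\[
\hH(Y \mid \cX)=\frac{1}{n}\sum_{\text{blocks } Q} |Q|\,\hH(Y_Q) \enspace,
\]
where $\hH(Y_Q)$ is the entropy of the relative frequencies of the values of $Y$ within $Q$.

We say that $Y$ \textbf{marks} row $i$ if it is $1$ in row $i$ and $0$ elsewhere. In this case only the block of $i$ contributes to the sum. If that block has size $c$, its relative frequencies are $1/c$ and $(c-1)/c$, so it contributes
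\[
g(c)=c\log c-(c-1)\log(c-1) \enspace.
\]
Note that $g(1)=0$, and that $g$ is strictly increasing because $x\log x$ is strictly convex.

\begin{lemma}\label{lem:score}
Let $n\geq 2$ and let $Y$ mark row $n$. For $\cX \subseteq \cI$, let $c_i$ be the size of the block containing row $i$. Then the rescaled score $s(\cX)=n^2\hH(Y)\hF_0(\cX;Y)$ satisfies
\begin{equation}\label{eq:score}
s(\cX)=\sum_{i=1}^{n}\bigl(g(c_i)-g(c_n)\bigr) \enspace.
\end{equation}
\end{lemma}
\begin{proof}
A target that marks row $i$ has conditional entropy $g(c_i)/n$. For a uniformly random $\sigma$, the target $Y_\sigma$ marks a uniformly random row, and $\hH(Y_\sigma)=\hH(Y)$. Hence
\begin{align*}
\hH(Y)\hF_0(\cX;Y)
&=\frac{1}{n!}\sum_{\sigma \in S_n}\hH(Y_\sigma \mid \cX)-\hH(Y \mid \cX)\\
&=\frac{1}{n}\sum_{i=1}^{n}\frac{g(c_i)}{n}-\frac{g(c_n)}{n} \enspace. \qedhere
\end{align*}
\end{proof}

The lemma can also be read as a special case of the hypergeometric formula for expected mutual information~\cite{vinh}. Since $n^2\hH(Y)$ is positive and does not depend on $\cX$, the functions $s$ and $\hF_0$ have the same maximizers and the same sign.

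\section{Hardness of Optimization}\label{sec:hard}

In this section, we reduce from the NP-complete problem \textbf{exact cover by 3-sets}~\cite[Problem~SP2]{gj}: given a universe $U=[l]$ and a family $\cB$ of three-element subsets of $U$, decide whether some $\cC \subseteq \cB$ is an exact cover, i.e., a partition of $U$.

The \textbf{transformation} $\tau(U,\cB)$ is the dataset with $n=l+1$ rows in which $Y$ marks row $n$, and each triple $B \in \cB$ gives an input variable
\[
X_B(i)=\begin{cases} 1, & i \in B\\ 0, & \text{otherwise.}\end{cases}
\]
The subsets of $\cI$ are then the sets $\cX(\cC)=\{X_B : B \in \cC\}$ for $\cC \subseteq \cB$. Fig.~\ref{fig:example} shows an example.

\begin{figure}[t]
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccccccc}
\toprule
& \multicolumn{4}{c}{dataset} & \multicolumn{3}{c}{block size $c_i$ for $\cC$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-8}
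$i$ & $X_{B_1}$ & $X_{B_2}$ & $X_{B_3}$ & $Y$ & $\{B_1\}$ & $\{B_1,B_2\}$ & $\cB$\\
\midrule
1 & 1 & 0 & 0 & 0 & 3 & \textbf{3} & 2\\
2 & 1 & 0 & 0 & 0 & 3 & \textbf{3} & 2\\
3 & 1 & 0 & 1 & 0 & 3 & \textbf{3} & 1\\
4 & 0 & 1 & 1 & 0 & 4 & \textbf{3} & 2\\
5 & 0 & 1 & 1 & 0 & 4 & \textbf{3} & 2\\
6 & 0 & 1 & 0 & 0 & 4 & \textbf{3} & 1\\
\midrule
7 & 0 & 0 & 0 & 1 & 4 & \textbf{1} & 1\\
\bottomrule
\end{tabular}
\caption{\textbf{Transformation example} for $B_1=\{1,2,3\}$, $B_2=\{4,5,6\}$, and $B_3=\{3,4,5\}$. The exact cover (bold) isolates the marked row and keeps its triples intact. Adding $B_3$ splits them, which lowers the score.}
\label{fig:example}
\end{figure}

\begin{theorem}\label{thm:main}
Finding a set $\cX \subseteq \cI$ that maximizes $\hF_0(\cX;Y)$ on a given sample is NP-hard, even if $Y$ and all variables in $\cI$ are binary.
\end{theorem}
\begin{proof}
We show that on $\tau(U,\cB)$, every $\cC \subseteq \cB$ satisfies
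\[
s(\cX(\cC)) \leq l\,g(3) \enspace,
\]
with equality if and only if $\cC$ is an exact cover.

In Eq.~\eqref{eq:score} the term of row $n$ is zero, so consider the term $g(c_i)-g(c_n)$ of an element $i \in U$. If $\cC$ does not cover $i$, then $i$ shares its block with row $n$, and the term is $0<g(3)$. If $i \in B$ for some $B \in \cC$, then the block of $i$ is contained in $B$. The term is therefore at most $g(3)$, and it can reach $g(3)$ only if this block is all of $B$. Summing over $U$ gives the inequality.

If equality holds, then every element is covered and every $B \in \cC$ is a block. Distinct blocks are disjoint, so $\cC$ is an exact cover. Conversely, the blocks of an exact cover are its triples and $\{n\}$, so all $l$ terms equal $g(3)-g(1)=g(3)$.

Thus, to decide whether an exact cover exists, we construct $\tau(U,\cB)$, obtain one maximizer $\cX(\cC)$ of $\hF_0$, and test whether $\cC$ partitions $U$. Both the construction and the test take polynomial time.
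\end{proof}

\section{Hardness of Approximation}\label{sec:approx}

The proof of the main theorem is complete. We now show that a few additional rows shift the score so that exact covers are recognized by its sign alone.

The \textbf{shifted transformation} $\tau'(U,\cB)$ has $n=l+7$ rows. The target again marks row $n$, and for $B \in \cB$ we set
\[
X_B(i)=\begin{cases}
1, & i \in B\\
2, & l<i\leq l+4\\
0, & \text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:approx}
It is NP-hard to decide whether some $\cX \subseteq \cI$ has $\hF_0(\cX;Y)>0$. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a set whose score is at least $\alpha$ times the maximum, for any $\alpha>0$, even one that depends on the input.
\end{theorem}
\begin{proof}
We show that on $\tau'(U,\cB)$ we have $s(\cX(\cC))>0$ if and only if $\cC$ is an exact cover. This gives the first statement. It also gives the second, since such an algorithm would have to return an exact cover whenever one exists.

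For $\cC=\emptyset$ there is a single block and the score is $0$. For $\cC \neq \emptyset$, the rows $l+1,\dots,l+4$ form one block, the last three rows together with the uncovered elements form another, and all remaining blocks have size at most $3$.

If some element is uncovered, then $c_n \geq 4$. No block is then larger than that of row $n$, so $s(\cX(\cC)) \leq 0$ by Lemma~\ref{lem:score}.

If $\cC$ covers $U$, then $c_n=3$ and Lemma~\ref{lem:score} gives
\[
s(\cX(\cC))=4\bigl(g(4)-g(3)\bigr)-\sum_{i \in U}\bigl(g(3)-g(c_i)\bigr) \enspace,
\]
where all terms of the sum are non-negative. For an exact cover they all vanish, and the score is positive. Otherwise, two distinct triples $B,B' \in \cC$ intersect. Then one of $B \cap B'$ and $B \setminus B'$ consists of a single element $i$, which $X_B$ and $X_{B'}$ together separate from all other rows. Hence $c_i=1$, and with $g(3)=3\log 3-2$ and $g(4)=8-3\log 3$ we obtain
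\[
s(\cX(\cC)) \leq 4g(4)-5g(3)=3\log\frac{2^{14}}{3^{9}}<0 \enspace,
\]
because $2^{14}=16384<19683=3^9$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We derived the NP-hardness of reliable dependency discovery from one identity for targets that mark a single row. The reduction needs no estimate of the correction term and no replication of the data, and it produces binary variables. With three-valued inputs, the same identity excludes all multiplicative approximation guarantees.

The optimal scores in Theorem~\ref{thm:approx} tend to zero as $n$ grows, and the target is as unbalanced as possible. The theorem therefore does not address guarantees with a fixed additive error, or guarantees for balanced targets. These are natural settings in which to seek an explanation for the good empirical performance of greedy search reported in~\cite{mbv18}.

\end{document}
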